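# Limits of Fixed and Tracked Proportions in Top Two Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Top Two algorithm for best arm identification splits its samples between a leader and a challenger, in a proportion $\beta$ that is either fixed or adaptive. In their study of the TTUCB algorithm, Jourdan and Degenne left a question open about each option. We settle both. For fixed proportions, we compute the exact worst-case loss in asymptotic sample complexity, for every $\beta$ and every number of Gaussian, Bernoulli, Poisson or exponential arms. This proves their conjecture for $\beta=1/2$ and shows that this default is not minimax. Its factor $2$ drops to $4/3$ for Gaussian arms and to $e^{1/e}$ for Bernoulli arms, and no fixed proportion beats $4/3$ in any exponential family. For adaptive proportions, they expected TTUCB with information-directed selection to be asymptotically optimal. We show that it is not: adding one sufficiently bad arm to any two-armed Gaussian instance gives a counterexample, whatever the stopping rule.

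## 1 Introduction

In best arm identification, an experimenter samples $K$ unknown distributions, called arms, in order to name the one with the largest mean. In the fixed-confidence version, the answer may be wrong with probability at most $\delta$, and the cost is the expected number of samples. Top Two algorithms [12] are among the simplest methods for this task. At each round they nominate a leader and a challenger, and they pull the leader in a proportion $\beta$ of the rounds.

Jourdan and Degenne [5] introduced TTUCB, a Top Two algorithm that uses a UCB leader and enforces the proportion by deterministic tracking. Their guarantees involve a constant $T^\star_\beta(\mu)$, which in general exceeds the optimal constant $T^\star(\mu)$. One can try to close the gap by choosing $\beta$ well, or by adapting it to the data. We determine exactly what the first approach achieves, and we show that their version of the second does not close the gap.

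### 1.1 Setting and related work

The $K\ge2$ arms belong to a one-parameter exponential family, indexed by the mean in an open interval. If $V(z)$ is the variance at mean $z$, the Kullback-Leibler divergence is $d(a,u)=\int_a^u (z-a)V(z)^{-1}dz$. Gaussian arms have unit variance. Every instance $\mu$ has a unique best arm, which we label $1$.

The arm pulled at time $n$ is $I_n$. The count and empirical mean of arm $i$ before time $n$ are $N_{n,i}$ and $\mu_{n,i}$. An algorithm with stopping time $\tau_\delta$ is *$\delta$-correct* if, on every instance, it stops with a wrong answer with probability at most $\delta$.

For means $a>c$ and weights $p,q\ge 0$, the transportation cost is
$$
W_{a,c}(p,q):=\inf_u\{p\,d(a,u)+q\,d(c,u)\}=\int_c^a\min\{p(a-z),\,q(z-c)\}\,\frac{dz}{V(z)} . \tag{1}
$$
It is homogeneous of degree one, and strictly increasing in each weight when both are positive. With $\triangle_K$ the simplex, the characteristic times are
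$$
T^\star_\beta(\mu)^{-1}:=\max_{w\in\triangle_K,\ w_1=\beta}\ \min_{j\ne1}W_{\mu_1,\mu_j}(w_1,w_j),\qquad T^\star(\mu):=\min_{\beta\in(0,1)}T^\star_\beta(\mu).
$$

**Lemma 1.1** ([4, 12]). *Every $\delta$-correct algorithm satisfies $\mathbb E_\mu[\tau_\delta]\ge T^\star(\mu)\log(1/(2.4\delta))$. The allocations $w^\star$ and $w^\star_\beta$ attaining $T^\star(\mu)$ and $T^\star_\beta(\mu)$ are unique and positive, and each makes the $K-1$ costs equal. For Gaussian arms, $(w_1^\star)^2=\sum_{j\ne1}(w_j^\star)^2$.*

An algorithm is *asymptotically optimal* at $\mu$ if $\limsup_{\delta\to0}\mathbb E_\mu[\tau_\delta]/\log(1/\delta)\le T^\star(\mu)$. For algorithms that give a fraction $\beta$ of their samples to the best arm, the lower bound holds with $T^\star_\beta(\mu)$. The worst-case price of a fixed proportion is therefore
$$
R_K(\beta):=\sup\{T^\star_\beta(\mu)/T^\star(\mu)\ :\ \mu \text{ has } K\text{ arms}\}.
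$$

**Related work.** The constant $T^\star_\beta(\mu)$ is attained on instances with distinct means by several Top Two algorithms [11, 13, 6], including TTUCB [5, Theorem 2.3]. Non-asymptotic bounds for fixed $\beta$ appear in [5, 7, 10].

Russo [12] proved that $T^\star_\beta/T^\star\le\max\{w_1^\star/\beta,(1-w_1^\star)/(1-\beta)\}$. Hence $R_K(1/2)\le2$, which is the usual argument for $\beta=1/2$. For Gaussian arms, [2] showed that $1/(1+\sqrt{K-1})\le w_1^\star\le1/2$. The ratio at $\beta=1/2$ is evaluated numerically for several families in [8]. For two Bernoulli arms, (1) is the mutual information of a binary channel, and the value $R_2(1/2)=2/(e\log2)$ is known in that language [9, 14].

Information-directed selection (IDS) [15] lets the proportion depend on the current leader and challenger. It makes Top Two Thompson Sampling asymptotically optimal for Gaussian arms when the choice between the two is randomized. With one tracking procedure per *pair* of arms, it also gives an asymptotically optimal algorithm for $\varepsilon$-best arm identification [7]. Another optimal deterministic rule is given in [1]. A failure of tracking was exhibited in [3] for problems with several optimal allocations, a cause that is absent here.

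**Two open questions.** Jourdan and Degenne showed that Gaussian instances with equal sub-optimal means have ratio $r_K=2K/(1+\sqrt{K-1})^2$ at $\beta=1/2$. They conjectured that this is the worst case [5, Appendix C]. They also combined TTUCB with IDS, keeping one tracking procedure per *leader*, and expected the resulting algorithm to be asymptotically optimal [5, Section 3.4].

### 1.2 Contributions

We show that, in any exponential family, the price of a fixed proportion over all $K$ is determined by two-armed instances and is at least $4/3$ (Theorem 2.1). We then compute $R_K(\beta)$ for all $K$ and $\beta$ in four classical families (Theorem 2.2). This proves the conjecture on $r_K$ and identifies the minimax proportions (Corollary 2.3).

We answer the second question in the negative (Theorem 2.4). Tracking and randomization give the same limiting allocation for a fixed proportion. With IDS, a tracking procedure shared between challengers has a bias that persists in the limit.

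## 2 The price of the proportion

### 2.1 Fixed proportions

**Theorem 2.1.** *For every one-parameter exponential family and every $\beta\in(0,1)$,*
$$
\sup_{K\ge2}R_K(\beta)=\max\Big\{R_2(\beta),\frac1{1-\beta}\Big\}\ \ge\ \frac43 .
$$

For a cost function $W$ and an integer $k\ge1$, define
$$
\Gamma_k(W):=\sup_{p\in(0,1)}\frac{W(p,(1-p)/k)}{W(\beta,(1-\beta)/k)} .
$$
This is the ratio $T^\star_\beta/T^\star$ when there are $k$ sub-optimal arms, all with cost $W$.

**Theorem 2.2.** *For each family of Table 1, every $K\ge2$ and every $\beta\in(0,1)$,*
$$
R_K(\beta)=\max\{\Gamma_1(W^+),\ \Gamma_{K-1}(W^-)\}.
$$
*In particular, for Gaussian arms,*
$$
R_K(\beta)=\max\left\{\frac1{4\beta(1-\beta)},\ \frac{1/\beta+(K-1)/(1-\beta)}{(1+\sqrt{K-1})^2}\right\}. \tag{2}
$$

*Table 1: Extremal costs, and the best proportion uniformly over $K$.*

| Family | $W^+(p,q)$ | $W^-(p,q)$ | Best $\beta$ | $\min_\beta\sup_K R_K(\beta)$ |
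|---|---|---|---|---|
| Gaussian | $pq/(p+q)$ | $pq/(p+q)$ | $1/4$ | $4/3$ |
| Poisson | $pq/(p+q)$ | $p\log(1+q/p)$ | $1/4$ | $4/3$ |
| Exponential | $pq/(p+q)$ | $q$ | $1/4$ | $4/3$ |
| Bernoulli | $q\log(1+p/q)$ | $p\log(1+q/p)$ | $1-e^{-1/e}\approx0.308$ | $e^{1/e}\approx1.445$ |

**Corollary 2.3.**

1. *For Gaussian arms, $R_K(1/2)=r_K$. With $m=\sqrt{K-1}$, the minimum of $R_K$ is $\frac{4(m+1)^2}{(m+3)(3m+1)}$, attained at $\beta_K=\frac{m+3}{4(m+1)}$.*
2. *If $V$ is nondecreasing, then $\min_\beta\sup_KR_K(\beta)=4/3$, attained at $\beta=1/4$.*
3. *For Bernoulli arms, $\min_\beta\sup_KR_K(\beta)=e^{1/e}$, attained at $\beta=1-e^{-1/e}$.*

**Comparison with existing bounds.** By Theorem 2.1, Russo's factor $2$ at $\beta=1/2$ is tight in every family. For Gaussian arms, combining the inequalities of [12] and [2] gives at best $3/2$ uniformly in $K$, whereas the true value is $4/3$. For $K=35$, a size used in the experiments of [5], replacing $1/2$ by $\beta_K\approx0.32$ lowers the worst-case ratio from about $1.50$ to about $1.14$.

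### 2.2 Adaptive proportions

The arms are now Gaussian. Let $Z_n(i,j):=(\mu_{n,i}-\mu_{n,j})_+/\sqrt{1/N_{n,i}+1/N_{n,j}}$, and let $g\ge 0$ be a bonus function that does not depend on $\delta$.

> **Algorithm 1** (TTUCB with IDS [5, Section 3.4]). Pull each arm once. Then, at each time $n>K$:
>
> 1. Choose the leader $B_n\in\arg\max_i\{\mu_{n,i}+\sqrt{g(n)/N_{n,i}}\}$ and the challenger $C_n\in\arg\min_{j\ne B_n}Z_n(B_n,j)$.
> 2. Set $\beta_n=N_{n,C_n}/(N_{n,B_n}+N_{n,C_n})$.
> 3. Pull $B_n$ if $\#\{t<n: I_t=B_t=B_n\}\le\sum_{t\le n:\,B_t=B_n}\beta_t$. Otherwise pull $C_n$.

**Theorem 2.4.** *For every $\Delta>0$ there exists $\Delta_0$ with the following property. Let $\Delta'\ge\Delta_0$, $\mu=(0,-\Delta,-\Delta')$ and $g(n)=o(n)$. Under Algorithm 1, $N_n/n$ does not converge in probability to $w^\star(\mu)$. Moreover, for any stopping and recommendation rules that make the algorithm $\delta$-correct,*
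$$
\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\log(1/\delta)}>T^\star(\mu).
$$

The theorem covers both bonuses of [5], as well as the empirical best leader $g=0$. The means are distinct, and the smallest gap is arbitrary. The result is qualitative. We expect the loss to be very small, in line with the good empirical performance reported in [5].

## 3 Analysis

### 3.1 Proof of Theorem 2.1

Fix $\mu$ and let $\rho=(1-\beta)/\beta$. Write $(1,y_2,\dots,y_K)=w^\star_\beta/\beta$, and let $v$ be the multiple of $w^\star$ that has the same common cost. By Lemma 1.1 and homogeneity,
$$
\sum_{j\ne1}y_j=\rho,\qquad W_{\mu_1,\mu_j}(v_1,v_j)=W_{\mu_1,\mu_j}(1,y_j),\qquad \frac{T^\star_\beta(\mu)}{T^\star(\mu)}=\frac{1+\rho}{\sum_i v_i}. \tag{3}
$$
If $v_1<1$, then $v_j>y_j$ for all $j\neq 1$, and the ratio is at most $(1+\rho)/\rho=1/(1-\beta)$. If $v_1\ge1$, the next lemma lets us replace all the sub-optimal arms by a single one.

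**Lemma 3.1.** *Let $0<y\le\rho$ and $0<\theta\le1\le v_1$, and suppose that $W_{a,c}(v_1,\theta y)=W_{a,c}(1,y)$. Then $W_{a,c'}(v_1,\theta\rho)\ge W_{a,c'}(1,\rho)$ for some $c'\in[c,a)$.*

*Proof.* Let $u=(a+yc)/(1+y)$ and $c'=u-(a-u)/\rho\in[c,u)$. The functions $h(z)=y(z-c)$ and $\tilde h(z)=\rho(z-c')_+$ both equal $a-u$ at $u$. By (1), the function
$$
\min\{v_1(a-z),\theta h(z)\}-\min\{a-z,h(z)\}
$$
has integral zero against $dz/V(z)$ on $(c,a)$. It suffices to show that replacing $h$ by $\tilde h$ increases it pointwise.

For $z\le u$ we have $\tilde h\le h\le a-z$, so the function goes from $-(1-\theta)h$ to $-(1-\theta)\tilde h$. For $z\ge u$ we have $\tilde h\ge h\ge a-z$, so the first minimum can only increase and the second is unchanged. ∎

When $v_1\ge1$, apply the lemma to an arm attaining $\theta=\min_{j\ne1}v_j/y_j\le1$. This gives $c'$ such that
$$
W_{\mu_1,c'}(v_1,\theta\rho)\ge W_{\mu_1,c'}(1,\rho),\qquad \frac{T^\star_\beta(\mu)}{T^\star(\mu)}\le\frac{1+\rho}{v_1+\theta\rho}. \tag{4}
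$$
By homogeneity, the first inequality implies $(1+\rho)/(v_1+\theta\rho)\le\Gamma_1(W_{\mu_1,c'})\le R_2(\beta)$. This proves the upper bound.

For the lower bound, fix $a>c$. By (1), $kW_{a,c}(p,(1-p)/k)\to(1-p)d(c,a)$ as $k\to\infty$. Taking $p$ small gives $\liminf_k\Gamma_k(W_{a,c})\ge1/(1-\beta)$.

Finally, $2V(a)W_{a,c}(p,q)/(a-c)^2\to pq/(p+q)$ as $c\uparrow a$, so $R_2(\beta)\ge1/(4\beta(1-\beta))$. This is at least $4/3$ for $\beta\le1/4$, and $1/(1-\beta)\ge4/3$ for $\beta\ge1/4$. ∎

### 3.2 Proof sketch of Theorem 2.4

The full proof is in Appendix C. Suppose that $N_n/n\to w^\star$. Then the leader is eventually arm 1, and the tracking rule is a counter: add $\beta_n$, and pull the leader when an integer is crossed. The increment tends to a small number $b$ when the challenger is arm 3, and to about $1/2-b^2/8$ when it is arm 2.

Call a round a *deferral* if the challenger is arm 3 and arm 1 is pulled. Convergence to $w^\star$ forces deferrals to make up exactly a fraction $b$ of the rounds with challenger 3, as they would under randomization.

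Read the counter modulo $1/2$, in units of $b$. It gains $1$ at each round with challenger 3. It loses about $1/4$ during the long run with challenger 2 that separates two pulls of arm 3. A deferral requires the counter to lie in a window of length $1$. It also requires a parity condition, which the noise turns into a fair coin. The counter crosses the window in steps of $3/4$, so it gets $4/3$ chances on average, and the required number of deferrals is $2/3$ per crossing.

However, arm 3 is not pulled at a deferral, so it is the challenger again almost at once. This extra round carries the counter out of the window. A success at the first chance therefore forfeits the second, and deferrals are too rare.

## 4 Conclusion

The best fixed proportion loses a factor $4/3$ for Gaussian arms and $e^{1/e}$ for Bernoulli arms, against $2$ for the usual default. IDS with one counter per leader does not remove the loss entirely, which gives a theoretical reason to prefer one counter per pair, as in [7].

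These results concern the limit $\delta\to0$. The best fixed proportion at moderate confidence, and the size of the loss in Theorem 2.4, remain open.

## References

[1] A. Bandyopadhyay, S. Juneja, S. Agrawal. Optimal top-two method for best arm identification and fluid analysis. arXiv:2403.09123, 2024.

[2] A. Barrier, A. Garivier, T. Kocák. A non-asymptotic approach to best-arm identification for Gaussian bandits. AISTATS, 2022.

[3] R. Degenne, W. M. Koolen. Pure exploration with multiple correct answers. NeurIPS, 2019.

[4] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

[5] M. Jourdan, R. Degenne. Non-asymptotic analysis of a UCB-based Top Two algorithm. NeurIPS, 2023. arXiv:2210.05431.

[6] M. Jourdan, R. Degenne, D. Baudry, R. de Heide, E. Kaufmann. Top Two algorithms revisited. NeurIPS, 2022.

[7] M. Jourdan, R. Degenne, E. Kaufmann. An $\varepsilon$-best-arm identification algorithm for fixed-confidence and beyond. NeurIPS, 2023.

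[8] J. Lee, J. Honda, M. Sugiyama. Thompson exploration with best challenger rule in best arm identification. arXiv:2310.00539, 2023.

[9] E. E. Majani. *A model for the study of very noisy channels, and applications.* PhD thesis, Caltech, 1988.

[10] N. Nguyen, T. Q. Dam. Sharp non-asymptotic analysis of the penalized challenger in $\beta$-EB-TCI for Bernoulli bandits. arXiv:2610.01951, 2026.

[11] C. Qin, D. Klabjan, D. Russo. Improving the expected improvement algorithm. NeurIPS, 2017.

[12] D. Russo. Simple Bayesian algorithms for best arm identification. COLT, 2016. arXiv:1602.08448.

[13] X. Shang, R. de Heide, E. Kaufmann, P. Ménard, M. Valko. Fixed-confidence guarantees for Bayesian best-arm identification. AISTATS, 2020.

[14] N. Shulman, M. Feder. The uniform distribution as a universal prior. IEEE Transactions on Information Theory, 2004.

[15] W. You, C. Qin, Z. Wang, S. Yang. Information-directed selection for top-two algorithms. COLT, 2023.

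## A Outline

Appendix B proves Theorem 2.2 and Corollary 2.3. Appendix C proves Theorem 2.4.

## B Characteristic times

For a positive weight $\omega$ on $(c,a)$, let $W^\omega$ be the integral in (1) with $\omega$ in place of $1/V$. Direct integration shows that the weights $1$, $1/(a-z)$ and $1/(z-c)$ give constant multiples of $pq/(p+q)$, $q\log(1+p/q)$ and $p\log(1+q/p)$ respectively.

**Lemma B.1.** *If $\omega/\omega'$ is nonincreasing and $q/p\le q'/p'$, then*
$$
\frac{W^\omega(p',q')}{W^\omega(p,q)}\ge\frac{W^{\omega'}(p',q')}{W^{\omega'}(p,q)} .
$$

*Proof.* Let $f(z)=\min\{p(a-z),q(z-c)\}$, and define $\tilde f$ likewise from $(p',q')$. As $z$ increases, the continuous function $\tilde f/f$ equals successively $q'/q$, $p'(a-z)/(q(z-c))$ and $p'/p$, so it is nonincreasing. The two nonincreasing functions $\tilde f/f$ and $\omega/\omega'$ have nonnegative covariance under the probability density proportional to $f\omega'$. This is the claim. ∎

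**Upper bound in Theorem 2.2.** We use the notation of (3).

*Case $v_1\ge1$.* Take $\omega=1/V$. Take $\omega'=1$ if $V$ is nondecreasing, and $\omega'=1/(a-z)$ for Bernoulli arms, where $V(z)=z(1-z)$. In both cases $\omega/\omega'$ is nonincreasing. Lemma B.1 and (4) give $W^+(v_1,\theta\rho)\ge W^+(1,\rho)$. By homogeneity, the ratio is at most $\Gamma_1(W^+)$.

*Case $v_1<1$.* We claim that $W^-(v_1,v_j)\ge W^-(1,y_j)$ for all $j\ne1$. For Gaussian arms this is (3), and for exponential arms it reads $v_j\ge y_j$. For Poisson and Bernoulli arms, $V(z)/(z-c)$ is nonincreasing, so Lemma B.1 applies with $\omega=1/(z-c)$ and $\omega'=1/V$.

The set $\{(y,x):W^-(v_1,x)\ge W^-(1,y)\}$ is convex. Indeed, for the three forms of $W^-$, it is the epigraph of
$$
\frac{y}{1-\alpha y}\ \text{ on }\{\alpha y<1\},\qquad v_1\big((1+y)^{1/v_1}-1\big),\qquad y,
$$
where $\alpha=1/v_1-1>0$, and these three functions are convex. Averaging the points $(y_j,v_j)$ gives
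$$
W^-\Big(v_1,\frac{\sum_{j\ne1}v_j}{K-1}\Big)\ge W^-\Big(1,\frac{\rho}{K-1}\Big).
$$
By (3) and homogeneity, the ratio is at most $\Gamma_{K-1}(W^-)$.

**Lower bound in Theorem 2.2.** If multiples of $W_{a,c}$ converge pointwise to $W$, then $\liminf\Gamma_k(W_{a,c})\ge\Gamma_k(W)$.

For the term $\Gamma_{K-1}(W^-)$, take $\mu=(a,c,\dots,c)$. Any pair $a>c$ works for Gaussian arms. For Poisson and Bernoulli arms, $(a,c)=(\varepsilon,\varepsilon^2)$ gives $W_{a,c}/\varepsilon\to W^-$ as $\varepsilon\to0$. For exponential arms, $(a,c)=(1,\varepsilon)$ gives $W_{a,c}/\log(1/\varepsilon)\to W^-$.

For the term $\Gamma_1(W^+)$, take $\mu=(a,c,\frac12,\dots,\frac12)$. Choose $(a,c)=(1-\varepsilon^2,1-\varepsilon)$ for Bernoulli arms and $(a,c)=(1+\varepsilon,1)$ otherwise. Then $W_{a,c}\to0$, and a multiple of $W_{a,c}$ converges to $W^+$. Bounded weights suffice to bring the costs of the last $K-2$ arms to $1$. Hence, for each $p$,
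$$
T^\star(\mu)\le \frac1{W_{a,c}(p,1-p)}+O(1),\qquad T^\star_\beta(\mu)\ge\frac1{W_{a,c}(\beta,1-\beta)} .
$$
Letting $\varepsilon\to0$ completes the proof. ∎

**Proof of Corollary 2.3.** The first term in (2) is convex and minimal at $1/2$. The second is convex and minimal at $1/(1+m)$. They are equal at $\beta_K$, which lies between these two points. Substituting $1/2$ and $\beta_K$ gives the first claim.

For the other two claims, the case $v_1\ge1$ above, Section 3.1 and the lower bounds give
$$
\sup_KR_K(\beta)=\max\{\Gamma_1(W^+),1/(1-\beta)\}.
$$
For nondecreasing $V$, the first term is $1/(4\beta(1-\beta))$. For Bernoulli arms, it is $1/\big(e(1-\beta)\log\frac1{1-\beta}\big)$. In each case it decreases until it meets the increasing second term, at $\beta=1/4$ and $\beta=1-e^{-1/e}$ respectively. ∎

## C Asymptotic analysis of Algorithm 1

### C.1 Key properties

**Lemma C.1.** *For Gaussian arms, suppose that a sampling rule does not depend on $\delta$ and, with some $\delta$-correct stopping and recommendation rules, is asymptotically optimal at $\mu$. Then $N_n/n\to w^\star$ in probability.*

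*Proof.* Let $L=\log(1/\delta)$ and $\tau=\tau_\delta$. Fix an instance $\nu$ whose best arm is not 1. The log-likelihood ratio of $\mu$ to $\nu$ at time $\tau$ is $\sum_iN_{\tau,i}(\mu_i-\nu_i)^2/2$ plus a stopped martingale with variance $O(\mathbb E_\mu\tau)=O(L)$. By a change of measure, the probability under $\mu$ of answering 1 with a log-likelihood ratio below $(1-\varepsilon)L$ is at most $\delta e^{(1-\varepsilon)L}\to0$.

The vectors $N_\tau/L$ are tight. By the above, any weak limit $u$ almost surely satisfies $\sum_iu_i(\mu_i-\nu_i)^2/2\ge1$ for all $\nu$ in a countable dense set of such instances. Thus $\min_{j\neq1}W_{\mu_1,\mu_j}(u_1,u_j)\ge1$, and so $\sum_iu_i\ge T^\star(\mu)$. Fatou's lemma gives $\mathbb E\sum_iu_i\le T^\star(\mu)$. By uniqueness of $w^\star$, we get $u=T^\star(\mu)w^\star$ almost surely.

To conclude, choose $\delta$ such that $T^\star(\mu)L=n$, and use $\|N_n-N_\tau\|_1=|n-\tau|$. ∎

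**Parameters.** Let $\mu=(0,-\Delta,-\Delta')$, $w=w^\star(\mu)$, $x_j=w_j/w_1$ and $b_j=x_j/(1+x_j)$. Lemma 1.1 gives $\Delta^2b_2=\Delta'^2b_3$ and $x_2^2+x_3^2=1$. Write $b=b_3$, $\gamma=1/2-b_2$ and $\sigma=4/\Delta$, and define
$$
\begin{aligned}
m_1&=4b_2(b_2-b), & m_2&=4(1-b_2)^2, & m_3&=-\Lambda:=-4b_2(1-b)^2/b,\\
s_1&=2\sigma\big(b_2-\sqrt{b_2b}\big), & s_2&=-2\sigma(1-b_2), & s_3&=\sigma\sqrt\Lambda .
\end{aligned}
$$
As $\Delta'\to\infty$ with $\Delta$ fixed, we have $b\to0$ and
$$
\gamma=\frac{x_3^2}{2(1+x_2)^2}\sim\frac{b^2}8,\qquad \Lambda\sim\frac2b,\qquad w_1x_3^2\sim\frac{b^2}2,\qquad m_1,m_2\to1,\qquad |s_1|,|s_2|\to\sigma. \tag{5}
$$

**Definition C.2.** A *local process* is a process $(D_t,A_t,C_t,I_t)_{t\ge0}$ adapted to a filtration $(\mathcal G_t)$, such that $C_t=3$ if $D_t>0$, $C_t=2$ otherwise, $I_t\in\{1,C_t\}$, and
$$
D_{t+1}=D_t+m_{I_t}+s_{I_t}\xi_t,\qquad A_{t+1}=A_t+b_{C_t}-\mathbf 1\{I_t=1\}.
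$$
Here $\xi_t$ is standard Gaussian, $\mathcal G_{t+1}$-measurable and independent of $\mathcal G_t$. The process is *regular up to $M$* if, with probability at least $1-b^3$,
$$
|D_0|\le2\Lambda\quad\text{and}\quad A_t\in[-b^2,1+b^2]\ \text{ for all }t\le M. \tag{6}
$$

As before, a deferral is a round with $(C_t,I_t)=(3,1)$.

**Lemma C.3.** *There exist $\kappa<2/3$ and an integer $r\geq 1$, depending only on $\Delta$, such that the following holds for all small enough $b$. If $M=\lfloor4r/(3b^2)\rfloor$, every local process that is regular up to $M$ has at most $\kappa r$ deferrals in expectation during its first $M$ rounds.*

We will use the standard exponential martingale bound. If $\Xi$ is a sum of terms $\xi_t$ over a fixed set of rounds, with $\mathcal G_t$-measurable coefficients whose squares sum to $\langle\Xi\rangle$, then
$$
\mathbb P(\pm\Xi\ge x,\ \langle\Xi\rangle\le y)\le e^{-x^2/(2y)} . \tag{7}
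$$

### C.2 Proof of Theorem 2.4

Fix $\Delta'$ large, so that $b$ is small. By Lemma C.1, it suffices to assume that $N_n/n\to w$ in probability and derive a contradiction. In this subsection, limits are taken as $n\to\infty$.

The counts are monotone, so the convergence is uniform over $t\in[\varepsilon n,2n]$ for each $\varepsilon>0$, and the empirical means converge almost surely. Since $g(t)=o(t)$, the following holds throughout this range with probability tending to one: $B_t=1$, arm 1 is the empirical best arm, and $\beta_t=b_{C_t}+o(1)$.

Define the counter
$$
A_t=1+\sum_{i<t:\,B_i=1}\big(\beta_i-\mathbf 1\{I_i=1\}\big).
$$
When $B_t=1$, the algorithm pulls arm 1 exactly when $A_t+\beta_t\ge1$. By induction, $A_t\in[0,1]$.

**Required rate of deferrals.** Let $Q_n$ be the number of deferrals before time $n$. Since $A_n$ is bounded,
$$
w_1n=b_2(w_2n+w_1n-Q_n)+b_3(w_3n+Q_n)+o_{\mathbb P}(n).
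$$
We have $b_2\ne b_3$, and $x_2^2+x_3^2=1$ gives $(b_2-b_3)x_3^2=x_2-1+b_3x_3$. Solving for $Q_n$ and using bounded convergence, we get
$$
\mathbb E[Q_n]/n\to w_1x_3^2 . \tag{8}
$$

**Increments.** Let $D_t=4\Delta^{-2}\big(Z_t(1,2)^2-Z_t(1,3)^2\big)$, and let $\xi_t$ be the observation at time $t$ minus its mean. In the range above, apart from ties of probability zero, $C_t=3$ exactly when $D_t>0$.

Write $Z_t(1,j)^2=(\mu_{t,1}-\mu_{t,j})^2h_j$ with $h_j=N_{t,1}N_{t,j}/(N_{t,1}+N_{t,j})$.

- A pull of arm 1 adds $b_j^2+o(1)$ to $h_j$, and $(\xi_t+o(1))/(N_{t,1}+1)$ to the empirical gap.
- A pull of arm $j$ adds $(1-b_j)^2+o(1)$ to $h_j$, and $-(\xi_t+o(1))/(N_{t,j}+1)$ to the empirical gap.

Since $h_j/N_{t,1}\to b_j$ and $h_j/N_{t,j}\to1-b_j$, we obtain, uniformly over $t\in[n/2,2n]$,
$$
D_{t+1}-D_t=m_{I_t}+s_{I_t}\xi_t+o_{\mathbb P}(1)\,(1+\xi_t^2). \tag{9}
$$

**Initial condition.** Let $n-k$ be the last round before $n$ whose challenger differs from $C_n$. With probability tending to one, arms 2 and 3 are both pulled during $[n/2,n)$, so $k\le n/2$.

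The variables $\sup_{k\le n/2} k^{-1}\sum_{t=n-k}^{n-1}(1+\xi_t^2)$ are tight by the strong law of large numbers. Hence, with probability tending to one, the remainders in (9) over the last $k$ rounds total at most $k/4$ in absolute value. Let $\Xi_k=\sum_{t=n-k}^{n-1}s_{I_t}\xi_t$. For small $b$, we have $m_1,m_2\in[1/2,2]$ and $s_1^2,s_2^2\le2\sigma^2$.

- If $D_n<-2\Lambda$, then $D_{n-k}>0$ and at most one of the $k$ rounds pulls arm 3. Hence $\Xi_k\le-(\Lambda+k)/4$ and $\langle\Xi_k\rangle\le2\sigma^2(\Lambda+k)$.
- If $D_n>2\Lambda$, then $D_{n-k}\le0$. A deferral leaves the counter at most $b+o(1)$, so two deferrals cannot be consecutive, and at least $(k-2)/2$ of the rounds pull arm 3. Hence $\Xi_k\ge\Lambda k/4$ and $\langle\Xi_k\rangle\le\sigma^2\Lambda k$.

Summing (7) over $k$ gives, for small $b$,
$$
\limsup_n\mathbb P(|D_n|>2\Lambda)\le\sum_{k\ge1}\Big(e^{-(\Lambda+k)/(64\sigma^2)}+e^{-\Lambda k/(32\sigma^2)}\Big)\le \frac{b^3}2 .
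$$

**Coupling.** Let $r$, $\kappa$ and $M$ be as in Lemma C.3. Start a local process $(\tilde D,\tilde A)$ from $(D_n,A_n)$, driven by the noises $\xi_{n+t}$. It pulls arm 1 when the algorithm does, and its own challenger otherwise.

For $1\le t\le M$, the variable $\tilde D_t$ has a density bounded uniformly in $n$. As long as the two processes have made the same choices, (9) gives $\tilde D_t-D_{n+t}=o_{\mathbb P}(1)$. By induction on $t$, with probability tending to one they make the same choices for $M$ rounds, and $|\tilde A_t-A_{n+t}|\le b^2$ for $t\le M$. For large $n$, the local process is therefore regular up to $M$.

By Lemma C.3, the algorithm makes at most $\kappa r+o(1)$ deferrals in expectation during $[n,n+M)$. Summing over consecutive blocks and using (8) gives $w_1x_3^2M\le\kappa r$. By (5), the left-hand side tends to $2r/3$ as $b\to0$. This is a contradiction for all large enough $\Delta'$. ∎

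### C.3 Proof of Lemma C.3

In this subsection, limits are taken as $b\to0$, uniformly over local processes. The gap $\Delta$, the integer $r\ge6$ and a number $\eta\in(0,1/100)$ are fixed. Constants in $O(\cdot)$ depend only on $\Delta$. Stopping times are truncated at $M$. We begin with the parity of long runs.

**Lemma C.4.** *Let $S$ be a bounded stopping time. On $\{D_S\le-\Lambda/2\}$, the number of rounds from $S$ until $D$ becomes positive is even with conditional probability $1/2+o(1)$ given $\mathcal G_S$.*

*Proof.* Let $\Sigma_k$ be a random walk with i.i.d. $\mathcal N(1,\sigma^2)$ steps. Let $f(y)=\mathbb E[(-1)^{\tau_y}]$, where $\tau_y=\min\{k\ge0:\Sigma_k>y\}$. For fixed $k$, the Markov property shows that $f(y)-(-1)^k\mathbb Ef(y-\Sigma_k)\to0$ as $y\to\infty$. Adding this relation for $k$ and $k+1$ gives
$$
\limsup_{y\to\infty}|f(y)|\le \mathrm{TV}(\Sigma_k,\Sigma_{k+1}).
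$$
The right-hand side vanishes as $k\to\infty$, so $f(y)\to0$.

While $D\le0$, its steps are conditionally Gaussian, with mean in $[1/2,2]$ and variance at most $2\sigma^2$. By (7), its expected number of visits to any unit interval during the run is $O(1)$. Fix $y<\Lambda/4$. The probability that $D$ jumps over $[-2y,-y]$ is then at most
$$
O(1)\sum_{i\ge0}\mathbb P\big(2+\sqrt2\sigma|\xi_0|>y+i\big),
$$
which vanishes as $y\to\infty$, uniformly in $b$.

From any point of $[-2y,-y]$, the passage time of the i.i.d. walk is tight. By (5), each step of $D$ is within $o(1)$ of $\mathcal N(1,\sigma^2)$ in total variation. The two passage times can therefore be coupled with probability $1-o(1)$. Let $b\to0$, and then $y\to\infty$. ∎

**Good event.** Let $\lambda=\log(1/b)$. Let $\mathcal E$ be the event on which (6) holds and, for all $t<t'\le M$,
$$
|\xi_t|\le\lambda,\qquad \Big|\sum_{t\le i<t'}s_{I_i}\xi_i\mathbf 1\{I_i\ne3\}\Big|\le\lambda\sqrt{t'-t}.
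$$
By (7) and a union bound, $\mathbb P(\mathcal E^c)\le2b^3$ for small $b$. Thus $\mathcal E^c$ contributes at most $2b^3M=o(1)$ to the expected number of deferrals.

All pathwise statements below hold on $\mathcal E$. On this event, a pull of arm 3 changes $D$ by $-(1+o(1))\Lambda$. Any $t$ consecutive rounds without such a pull change it by $(1+o(1))t\pm\lambda\sqrt t$.

**Phase and levels.** Let $n_j(t)$ be the number of rounds before $t$ with challenger $j$. Define the phase and the levels by
$$
\varphi_t=A_0/b+n_3(t)-\gamma\, n_2(t)/b,\qquad \ell_k=k/(2b),\quad k\in\mathbb Z .
$$
Then $A_t\equiv b\varphi_t+n_2(t)/2 \pmod 1$. Say that round $t$ *matches* $k$ if $n_2(t)\equiv k\pmod2$. Since $A_t$ and $A_{t+1}$ both lie in $[-b^2,1+b^2]$, a round with challenger 3 obeys two rules.

- **(a)** If it is a deferral, then it matches some $k$ with $\varphi_t\in[\ell_k-1-b,\ \ell_k+b]$. We call it a deferral at level $k$.
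- **(b)** If it matches $k$ and $\varphi_t\in(\ell_k-1+b,\ \ell_k-b)$, then it is a deferral.

**Cycles.** After a deferral, the next round with challenger 3 comes within $O(\lambda^2)$ rounds, at a phase larger by $1-o(1)$. By (a), at most two deferrals occur before arm 3 is pulled. Since $|D_0|\le2\Lambda$, arm 3 is therefore pulled at a value $D=O(\lambda)$ after an initial stretch of $O(1/b)$ rounds. This stretch contains $O(1)$ deferrals and moves the phase by $O(1)$.

From then on, the process runs in cycles. Suppose that arm 3 is pulled at phase $\psi$ with $D=O(\lambda)$. A run of $(1+o(1))\Lambda$ rounds with challenger 2 follows. Call the next round the *return*. Since $\gamma\Lambda/b\to1/4$, the return has phase $\psi+3/4+o(1)$. It is either a pull of arm 3 or a deferral. The next pull of arm 3 again has $D=O(\lambda)$, and its phase is $\psi+3/4+o(1)$ plus the number of deferrals in the cycle.

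Successive rounds with challenger 3 thus differ in phase by at least $3/4-o(1)$, so each level has at most two deferrals after the initial stretch. The phase starts in $[-b,\ell_2+b]$ and gains $(r+o(1))/(2b)$ in $M$ rounds. It therefore passes the levels $3,\dots,r-1$, and all other levels contribute $O(1)$ deferrals in total.

For $3\le k\le r-1$, let $Y_k$ be the number of deferrals at level $k$, capped at 2 outside $\mathcal E$. It remains to bound $\sum_k\mathbb EY_k$.

**One level.** Let $S_k$ be the first pull of arm 3 at a phase of at least $\ell_k-7/4-\eta$, and set
$$
U_k=\varphi_{S_k}-\ell_k+\tfrac74,\qquad \pi_k=\tfrac12+\tfrac14\,\mathbf 1\{U_k\le\tfrac14+\eta\}.
$$
By (a), no deferral at level $k$ precedes $S_k$, and $U_k\in[-\eta,3/4]$.

Suppose that $U_k\ge\eta$. The first return after $S_k$ has phase $\ell_k-1+U_k+o(1)$. By (a) and (b), it is a deferral exactly when it matches $k$.

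- If it matches, all later rounds with challenger 3 have phase at least $\ell_k+\eta-o(1)$. Hence $Y_k=1$.
- If it does not, the second return has phase $\ell_k-1/4+U_k+o(1)$. It can be a deferral only if it matches $k$ and $U_k\le1/4+\eta$. No later round can be a deferral at level $k$.

By Lemma C.4, each return matches $k$ with probability $1/2+o(1)$, given the past at the start of its run. Consequently, on $\{U_k\ge\eta\}$,
$$
\max_{y\in\{0,1\}}\mathbb P(Y_k=y\mid\mathcal G_{S_k})\le\pi_k+o_{\mathbb P}(1),\qquad \mathbb P(Y_k=2\mid\mathcal G_{S_k})=o_{\mathbb P}(1). \tag{10}
$$

**From one level to the next.** Let $4\le k\le r-1$. The rounds in $[S_{k-1},S_k)$ consist of $j$ pulls of arm 3, $Y_{k-1}$ deferrals, and $T$ rounds with challenger 2. By the cycle structure, $j\sim2/(3b)$ and $T\sim4/(3b^2)$.

Since $A$ is bounded, arm 1 is pulled $b_2T+bj+O(1)=T/2+O(1)$ times in this interval. Arm 2 is then also pulled $T/2+O(1)$ times. Let $\bar m=(m_1+m_2)/2$, and let $\Xi$ be the sum of $s_{I_t}\xi_t$ over the interval. Then
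$$
\bar mT-j\Lambda+\Xi=D_{S_k}-D_{S_{k-1}}+O(1)=O(\lambda),\qquad \varphi_{S_k}-\varphi_{S_{k-1}}=j+Y_{k-1}-\gamma T/b .
$$
Eliminate $T$, and set $\vartheta=1-\gamma\Lambda/(b\bar m)$, which tends to $3/4$. We obtain
$$
U_k\equiv U_{k-1}-\frac1{2b}+Y_{k-1}+\frac{\gamma\,\Xi}{b\bar m}+o(1)\pmod\vartheta . \tag{11}
$$

Let $S'$ be the second pull of arm 3 after $S_{k-1}$. On $\mathcal E$, the value of $Y_{k-1}$ is determined by time $S'$, and the part of $\Xi$ collected before $S'$ is $O(\lambda b^{-1/2})=o(1/b)$.

The rest of $\Xi$ has conditionally Gaussian increments. After enlarging the probability space, it is a Brownian motion independent of $\mathcal G_{S'}$, evaluated at the accumulated conditional variance. That variance is
$$
(1+o(1))\,\sigma^2(T+j\Lambda)=(1+o(1))\,\frac{8\sigma^2}{3b^2}.
$$
Since $\gamma/(b\bar m)\sim b/8$, Brownian scaling and continuity give
$$
\frac{\gamma\,\Xi}{b\bar m}=X_k+o_{\mathbb P}(1),\qquad X_k\sim\mathcal N(0,\sigma^2/24)\text{ independent of }\mathcal G_{S'} . \tag{12}
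$$

For small $b$, the density of $X_k$ modulo $\vartheta$ lies in $[\varepsilon,1/\varepsilon]$ for some $\varepsilon\in(0,1)$ depending only on $\Delta$. By (11) and (12), $\mathbb P(U_k<\eta)=O(\eta)$. With (10), this gives
$$
\mathbb EY_k\le\mathbb E\pi_k+O(\eta),\qquad 4\le k\le r-1. \tag{13}
$$

Now let $J=[-2\eta,1/4+2\eta]$. Modulo $\vartheta$, the arcs $J$ and $J-1$ overlap on a length $O(\eta)$ and leave uncovered a length $1/4-O(\eta)$. Hence, for every real $z$,
$$
\mathbb P(z+X_k\in J+\vartheta\mathbb Z)+\mathbb P(z+1+X_k\in J+\vartheta\mathbb Z)\le1-\varepsilon/4+O(\eta).
$$
For $k\ge5$, condition on $\mathcal G_{S_{k-1}}$ and apply this inequality with $z=U_{k-1}-1/(2b)$. Using (11), (12) and the bound (10) at level $k-1$, we get
$$
\mathbb P(U_k\le\tfrac14+\eta)\le(1-\varepsilon/4)\,\mathbb E\pi_{k-1}+O(\eta).
$$
Equivalently,
$$
\mathbb E\pi_k\le\frac12+\frac{1-\varepsilon/4}{4}\,\mathbb E\pi_{k-1}+O(\eta),\qquad 5\le k\le r-1 .
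$$

Summing over $k$ and using (13), the expected number of deferrals is at most
$$
\Big(\frac{2}{3+\varepsilon/4}+O(\eta)\Big)r+O(1)
$$
for all small $b$. Choose $\eta$ small and then $r$ large, both depending only on $\Delta$. The bound is then at most $\kappa r$ for some $\kappa<2/3$. ∎
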